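# A Sharp Pointwise Smoothing Estimate for Forced Gradient Flows of Convex Functions in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

Let $\varphi$ be a proper convex lower semicontinuous function on a Hilbert space. By a theorem of Brezis, the solution of $u'+\partial\varphi(u)\ni f$ lies in the domain of $\partial\varphi$ at every positive time if $f$ is absolutely continuous. We prove a pointwise estimate which requires no differentiability of $f$. It shows in particular that, for integrable $f$, one has $u(T)\in D(\partial\varphi)$ as soon as
$$\int_0^T\Big(\frac1s\int_{T-s}^T|f(t)-\xi|\,dt\Big)^2\frac{ds}{s}<\infty\quad\text{for some vector }\xi .$$
For each prescribed majorant of the data, our bound is the exact supremum over all Hilbert spaces and all convex functions.

We deduce that the smoothing theorem holds when $f$ is the sum of a function of bounded variation and a square-Dini (for example Hölder) continuous function. In infinite dimension the condition on the modulus of continuity cannot be relaxed, and bounded variation cannot be replaced by bounded $q$-variation for any $q>1$. We end with two parabolic problems with moving sources.

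## I. The classical smoothing effect.

Let $H$ be a real Hilbert space, let $\varphi:H\to(-\infty,+\infty]$ be convex and lower semicontinuous (l.s.c.) with $\varphi\not\equiv+\infty$, and let $A=\partial\varphi$. We write $C^0$ for the element of least norm of a nonempty closed convex set $C$, and $A^0x=(Ax)^0$. Set
$$m(x,\xi)=\operatorname{dist}(\xi,Ax),\qquad m(x,\xi)=+\infty\ \text{ if }x\notin D(A).$$
Then $m(x,\xi)\le m(x,\eta)+|\xi-\eta|$. Moreover $m$ is l.s.c. on $H\times H$, because the graph of $A$ is sequentially closed for the strong $\times$ weak topology.

We study the problem
$$u'+Au\ni f\ \text{ on }(0,T),\qquad u(0)=u_0\in\overline{D(A)}=\overline{D(\varphi)}.\tag{1}$$
We use the following facts ([4, Section III], [5, Chapter III]).

(a) For $f\in L^1(0,T;H)$, problem (1) has a unique generalized solution $u\in C([0,T];H)$, which we call the *solution with data* $(u_0,f)$. Its restrictions to subintervals are again solutions. Two solutions satisfy
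$$|u(t)-\hat u(t)|\le|u_0-\hat u_0|+\int_0^t|f-\hat f|\,ds.\tag{2}$$

(b) Let $f\in L^2(0,T;H)$ and $\delta>0$. Then $u$ and $\varphi(u)$ are absolutely continuous on $[\delta,T]$, and $u'\in L^2(\delta,T;H)$. One may take $\delta=0$ if $u_0\in D(\varphi)$. For a.e. $t$ one has $f(t)-u'(t)\in Au(t)$ and
$$\frac{d}{dt}\varphi(u(t))=(y,u'(t))\qquad\forall y\in Au(t).\tag{3}$$

Thus $f\in L^2$ gives $u(t)\in D(A)$ for almost every $t$ [4, Theorem 22]. If $f$ is absolutely continuous, Theorem 23 of [4] gives more: $u(t)\in D(A)$ for every $t>0$, the function $tu'$ is bounded, and $u$ has a right derivative at every point of $(0,T)$. The case of bounded variation follows from [5, Chapter III]. For $f=0$ there is the sharp estimate
$$|A^0u(T)|^2\le|A^0v|^2+\frac{|u_0-v|^2}{T^2}\qquad\forall v\in D(A),\tag{4}$$
for which see Ambrosio–Gigli–Savaré [1, Theorem 4.3.2].

**Comments.** Later work treats perturbations in the $L^2$ theory (Arendt–Hauer [2]), interpolation classes of initial data (Chill–Sharma–Srivastava [6]), and variational inequalities in Besov spaces of fractional order in time (Savaré [11]).

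For linear analytic semigroups, Dini continuity of $f$ yields classical solutions (Crandall–Pazy [7]), while continuity alone does not (Baillon [3]). For linear self-adjoint $A$, the spectral theorem and the Cauchy–Schwarz inequality show that a square-Dini condition suffices, and we claim no novelty for that case. These arguments rest on the variation of constants formula. For general convex $\varphi$ we know of no earlier proof of the conclusions of [4, Theorem 23], even for $f$ Hölder continuous with arbitrary exponent.

## II. The smoothing effect at a given time.

Let $d\ge0$ and let $\rho\in L^1(0,T)$, $\rho\ge0$. Define
$$F(r)=\int_{T-\sqrt r}^T\rho\,dt\quad(0\le r<T^2),\qquad F(T^2)=d+\int_0^T\rho\,dt .$$
Let $G$ be the least concave majorant of $F$ on $[0,T^2]$. Since $F$ is nondecreasing and $F(0+)=0$, the function $G$ is nondecreasing and absolutely continuous, with $G(0)=0$ and $G(T^2)=F(T^2)$. We set
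$$N(d,\rho)=\Big(\int_0^{T^2}G'(r)^2\,dr\Big)^{1/2}\in[0,+\infty].\tag{5}$$
For example, $N(d,0)=d/T$.

**Theorem 1.** *Let $u$ be the solution of* (1) *with $f\in L^1(0,T;H)$. Let $v\in D(A)$ and let $h:[0,T]\to H$ have bounded variation. Assume that $|u_0-v|\le d$ and $|f-h|\le\rho$ a.e. Then*
$$m(u(T),h(T))\le\Big(m(v,h(0))^2+N(d,\rho)^2\Big)^{1/2}+\operatorname{Var}(h;[0,T]).\tag{6}$$
*The right-hand side is finite if and only if*
$$\int_0^T\Big(\frac1s\int_{T-s}^T\rho\,dt\Big)^2\frac{ds}s<\infty,\tag{7}$$
*and in that case $u(T)\in D(A)$.*

The proof uses two lemmas. The first is a form of the duality for Halperin's level function ([9], [12]), and we include its proof. Call $w$ *admissible* if it is a nonnegative, nondecreasing, right continuous function on $[0,T)$ with finitely many values and
$$\int_0^T2(T-t)\,w(t)^2\,dt\le1 .$$

**Lemma 1.** *We have*
$$N(d,\rho)=\sup_{w\text{ admissible}}\Big\{w(0)d+\int_0^Tw\rho\,dt\Big\},\tag{8}$$
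$$N(d,\rho)\le\frac dT+\min\Big\{\Big(\frac12\int_0^T\frac{\rho(t)^2}{T-t}dt\Big)^{1/2},\ \int_0^T\frac{\rho(t)}{T-t}dt\Big\}.\tag{9}$$
*In addition $M/2\le N(d,\rho)\le M$, where*
$$M^2=\frac1{T^2}\Big(d+\int_0^T\rho\,dt\Big)^2+2\int_0^T\Big(\frac1s\int_{T-s}^T\rho\,dt\Big)^2\frac{ds}s.\tag{10}$$

**Proof of Lemma 1.** The admissible functions are those of the form $w(t)=\chi((T-t)^2)$, where
$$\chi=\sum_jb_j1_{(0,r_j]}\quad\text{(finite sum)},\qquad b_j\ge0,\quad 0<r_j\le T^2,\quad\|\chi\|_{L^2}\le1 .$$
The expression in braces in (8) equals $\sum b_jF(r_j)$. Let $S$ be its supremum. Since $\sum b_jF(r_j)\le\sum b_jG(r_j)=\int\chi G'$, we have $S\le N$.

Conversely, assume $S<\infty$. Let $\Pi\subset[0,T^2]$ be a finite set containing both endpoints, and let $G_\Pi$ be the least concave function which majorizes $F$ on $\Pi$. Its graph is a nondecreasing polygon whose vertices lie on the graph of $F$. Hence $G_\Pi'=\sum b_j1_{(0,r_j]}$ a.e., with $b_j\ge0$ and $G_\Pi(r_j)=F(r_j)$. Therefore
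$$\|G_\Pi'\|_{L^2}^2=\sum b_jG_\Pi(r_j)=\sum b_jF(r_j)\le S\,\|G_\Pi'\|_{L^2}.$$
Let $\Pi$ run through an increasing sequence with dense union. The functions $G_\Pi$ increase, lie below $G$, and are bounded in $H^1(0,T^2)$. Their limit is continuous and concave and majorizes $F$, so it equals $G$. Thus $N\le S$, which proves (8).

An admissible $w$ satisfies $w(t)\le1/(T-t)$. This and the Cauchy–Schwarz inequality give (9).

Extend $F$ and $G$ by the constant $F(T^2)$ for $r>T^2$. Then $M^2=\int_0^\infty F^2r^{-2}dr$, and Hardy's inequality gives $M^2\le\int_0^\infty G^2r^{-2}dr\le4N^2$. On the other hand $F(r_j)\le r_j\int_{r_j}^\infty F(r)r^{-2}dr$. Hence, by the Cauchy–Schwarz inequality,
$$\sum b_jF(r_j)\le\int_0^\infty\frac{F(r)}r\Big(\frac1r\sum_{r_j<r}b_jr_j\Big)dr\le M\Big(\sum_{i,j}b_ib_j\min(r_i,r_j)\Big)^{1/2}=M\|\chi\|_{L^2}.$$
So $N\le M$. ∎

Let $\varphi^*$ be the conjugate of $\varphi$ and put $E(x,y)=\varphi(x)+\varphi^*(y)-(x,y)$. Then $E\ge0$, and $E(x,y)=0$ if and only if $y\in Ax$. For $x\in D(\varphi)$, $\xi\in H$ and $\lambda>0$, define
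$$Q_\lambda(x,\xi)=\min_{y\in H}\Big\{|y-\xi|^2+\frac2\lambda E(x,y)\Big\}.$$
The square root of $Q_\lambda(x,\xi)$ is the distance in $H\times\mathbb R$ from $(\xi,0)$ to a set which does not depend on $\xi$ and contains $Ax\times\{0\}$. Hence
$$Q_\lambda(x,\xi)^{1/2}\le m(x,\xi),\qquad Q_\lambda(x,\xi)^{1/2}\le Q_\lambda(x,\eta)^{1/2}+|\xi-\eta|.\tag{11}$$
The minimum is attained at a unique $y$, and the optimality condition says that $p=x-\lambda(y-\xi)$ belongs to $\partial\varphi^*(y)$. Thus
$$y\in Ap,\qquad m(p,\xi)\le Q_\lambda(x,\xi)^{1/2},\qquad|x-p|\le\lambda Q_\lambda(x,\xi)^{1/2}.\tag{12}$$

In terms of the Moreau envelope, $Q_\lambda(x,0)=2(\varphi(x)-\varphi_\lambda(x))/\lambda$. This is a known approximation of $|A^0x|^2$ [1, Lemma 3.1.5]. The main idea is to take for $\lambda$ the time that remains until $T$.

**Lemma 2.** *Let $u$ be the solution with data $u_0\in D(\varphi)$, $f\in L^2(0,T;H)$, and let $\xi\in H$. The function $q(t)=Q_{T-t}(u(t),\xi)$ is locally absolutely continuous on $[0,T)$, and*
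$$q'(t)\le\frac{|f(t)-\xi|^2}{2(T-t)}\qquad\text{a.e.}\tag{13}$$

**Proof of Lemma 2.** Let $y(t)$ be the minimizer which defines $q(t)$. For $t,\tau<T$,
$$q(\tau)\le|y(t)-\xi|^2+\frac2{T-\tau}E(u(\tau),y(t)),\quad\text{with equality for }\tau=t.\tag{14}$$
Fix $T'<T$. Testing the minimum with a fixed element of $D(\varphi^*)$ shows that $q$ is bounded on $[0,T']$. Hence so are $y(t)$ and $E(u(t),y(t))$. From (14), and the same inequality with $t$ and $\tau$ exchanged, we get
$$|q(\tau)-q(t)|\le C\big(|\tau-t|+|u(\tau)-u(t)|+|\varphi(u(\tau))-\varphi(u(t))|\big)$$
on $[0,T']$. By (b), $q$ is absolutely continuous there.

Let $t$ be a point where $q$ is differentiable and the pointwise conclusions of (b) hold. Put
$$\lambda=T-t,\qquad y=y(t),\qquad p=u(t)-\lambda(y-\xi),\qquad g=f(t)-u'(t)\in Au(t).$$
The two sides of (14) have the same derivative at $\tau=t$. By (3),
$$q'=\frac2{\lambda^2}E(u,y)+\frac2\lambda(g-y,\,f-g).$$
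Since $y\in Ap$ and $g\in Au$,
$$E(u,y)=\varphi(u)-\varphi(p)-(y,u-p)\le(g-y,u-p)=\lambda(g-y,y-\xi).$$
Consequently
$$q'\le\frac2\lambda\Big((g-y,f-\xi)-|g-y|^2\Big)\le\frac{|f-\xi|^2}{2\lambda}.\qquad∎$$

**Proof of Theorem 1.** By Lemma 1, $N=N(d,\rho)$ is finite exactly when (7) holds. We assume this and prove (6).

We first simplify the data. Let $k=f-h$, and make three approximations.

- Approximate $u_0$ by points of $D(\varphi)$ and project them onto the closed ball of center $v$ and radius $d$. By convexity the projections remain in $D(\varphi)$.
- Replace $k$ by $k1_{\{|k|\le n\}}$.
- With $t_i=iT/n$, replace $h$ by the function equal to $h(t_i)$ on $[t_i,t_{i+1})$ and to $h(T)$ at $T$. This does not increase the variation, and it changes $h$ by at most $(T/n)\operatorname{Var}(h)$ in $L^1$.

The hypotheses are preserved, with the same $d$, $\rho$, $h(0)$ and $h(T)$. By (2) and the lower semicontinuity of $m$, it suffices to treat the approximate data. So we assume that $u_0\in D(\varphi)$, that $k$ is bounded, and that $h$ is a step function of the above form.

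*Estimate I.* Let $z$ be the solution with data $(v,h+\tilde k)$, where $\tilde k\in L^2(0,T;H)$. Put
$$\Theta(t)=m(v,h(0))^2+\frac12\int_0^t\frac{|\tilde k(s)|^2}{T-s}ds,$$
and suppose that $\Theta(T)<\infty$. We claim that
$$m(z(T),h(T))\le\Theta(T)^{1/2}+\operatorname{Var}(h;[0,T]).\tag{15}$$
Let $V_i=\sum_{j=1}^i|h(t_j)-h(t_{j-1})|$. We show by induction on $i\le n-1$ that
$$Q_{T-t}(z(t),h(t_i))^{1/2}\le\Theta(t)^{1/2}+V_i\qquad(t_i\le t\le t_{i+1},\ t<T).$$
At $t=t_i$ this follows from (11) and, if $i\ge1$, from the previous step. For the other values of $t$, Lemma 2 with $\xi=h(t_i)$ gives
$$Q_{T-t}(z(t),h(t_i))\le(\Theta(t_i)^{1/2}+V_i)^2+\Theta(t)-\Theta(t_i)\le(\Theta(t)^{1/2}+V_i)^2 .$$

Now take $i=n-1$ and let $t\uparrow T$. By (12) there are points $p_t\to z(T)$ with $m(p_t,h(t_{n-1}))\le\Theta(T)^{1/2}+V_{n-1}$. The same bound holds for $m(z(T),h(t_{n-1}))$, and (15) follows.

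*Estimate II.* We now steer a solution from $v$ to a neighborhood of $u(T)$, using a saturated feedback of the kind familiar in control theory. Let $\psi(t)=2(T-t)G'((T-t)^2)\ge0$. By the definition of $G$,
$$\int_t^T\psi\ge\int_t^T\rho,\qquad\int_0^T\psi=d+\int_0^T\rho,\qquad\frac12\int_0^T\frac{\psi(t)^2}{T-t}dt=N^2.\tag{16}$$
In particular $\psi\in L^2(0,T)$.

For $\varepsilon>0$, the map $P_\varepsilon(x)=x/\max(|x|,\varepsilon)$ is Lipschitz with constant $1/\varepsilon$. Associate with $y\in C([0,T];H)$ the solution with data $(v,\,h+\psi P_\varepsilon(u-y))$. By (2), this defines a strict contraction for the norm
$$\sup_t\ \exp\Big(-\frac2\varepsilon\int_0^t\psi\Big)|y(t)| .$$
Let $z_\varepsilon$ be its fixed point.

The function $e=|u-z_\varepsilon|$ is absolutely continuous and $e(0)\le d$. The monotonicity of $A$ gives
$$ee'\le\big(k-\psi P_\varepsilon(u-z_\varepsilon),\,u-z_\varepsilon\big),$$
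so that $e'\le\rho-\psi$ a.e. on $\{e>\varepsilon\}$.

Suppose that $e(T)>\varepsilon$. If $e>\varepsilon$ on all of $[0,T]$, then $e(T)\le d+\int_0^T(\rho-\psi)=0$. Otherwise let $\tau$ be the last time at which $e=\varepsilon$. Then $e(T)\le\varepsilon+\int_\tau^T(\rho-\psi)\le\varepsilon$. Both cases are contradictory, and hence $|u(T)-z_\varepsilon(T)|\le\varepsilon$.

Finally apply (15) with $\tilde k=\psi P_\varepsilon(u-z_\varepsilon)$. Since $|\tilde k|\le\psi$, it follows from (16) that $m(z_\varepsilon(T),h(T))$ is at most the right-hand side of (6). Letting $\varepsilon\to0$ proves (6). ∎

**Remark.** For $f=h=0$, estimate (6) is (4). For $h=0$ and any $f\in L^1(0,T;H)$, formula (10) gives the explicit bound
$$|A^0u(T)|^2\le|A^0v|^2+\frac1{T^2}\Big(|u_0-v|+\int_0^T|f|\,dt\Big)^2+2\int_0^T\Big(\frac1s\int_{T-s}^T|f|\,dt\Big)^2\frac{ds}s .$$
If $f$ is absolutely continuous and $v$ minimizes $\varphi$, take $h(t)=tf(t)/T$ and use (9). This gives an estimate of the same type as (51) in [4]:
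$$m(u(T),f(T))\le\frac1T\Big(|u_0-v|+2\int_0^T|f|\,dt+\int_0^Tt|f'|\,dt\Big).$$

## III. Exactness of the estimate.

Estimate (6) cannot be improved for any choice of the quantities on its right-hand side.

**Theorem 2.** *Fix $T>0$, numbers $a,d,V\ge0$, and a function $\rho\ge0$ in $L^1(0,T)$. Consider all $H,\varphi,u_0,f,v,h$ as in Theorem 1 with $m(v,h(0))=a$ and $\operatorname{Var}(h;[0,T])=V$. Then*
$$\sup\ m(u(T),h(T))=\big(a^2+N(d,\rho)^2\big)^{1/2}+V .$$
*The supremum is unchanged if one allows only finite-dimensional $H$ (of arbitrary dimension), polyhedral $\varphi$ and Lipschitz $h$.*

**Proof of Theorem 2.** Only the lower bound remains to be proved. Let $w\ne0$ be admissible, and write
$$w^2=\sum_{j=1}^nW_j^2,\qquad W_j=\frac{c_j}{s_j}1_{[T-s_j,T)},\qquad c_j>0,\quad0<s_j\le T .$$
Then $\sum c_j^2=\int_0^T2(T-t)w^2dt\le1$. Put $\nu_j=W_j/w$, with $\nu_j=0$ where $w=0$, and define
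$$u_{0j}=d\,\nu_j(0),\qquad k_j=\rho\,\nu_j,\qquad\delta_j=\frac1{s_j}\Big(u_{0j}+\int_0^Tk_j\,dt\Big).$$
These vectors satisfy $|u_0|\le d$, $|k|\le\rho$ and
$$|\delta|\ge\sum c_j\delta_j=w(0)d+\int_0^Tw\rho\,dt .$$

Regard $u_0$ and $k(t)$ as elements of $H=\mathbb R\times\mathbb R^n$ with first coordinate zero. For $0<\theta<1$ let
$$\varphi(x)=ax_0+\theta\sum_{j=1}^n\delta_j|x_j|,\qquad v=0,$$
so that $m(v,0)=a$. Let $u$ be the solution with data $(u_0,k)$. The equations for the coordinates decouple. For $j\ge1$ we have $u_j(T-s_j)=u_{0j}$, since both sides vanish when $s_j<T$. The subgradients of $\theta\delta_j|x_j|$ are at most $\theta\delta_j$, so
$$u_j(T)\ge u_{0j}+\int_{T-s_j}^Tk_j\,dt-\theta\delta_js_j=(1-\theta)\delta_js_j .$$
(The inequality follows from the equation for $L^2$ forcing, and extends to $L^1$ by (2).) Therefore $Au(T)$ is the single vector $g=(a,\theta\delta)$.

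Write $g=|g|e$ with $|e|=1$. For $0<\varepsilon<T$ put $h_\varepsilon(t)=-V(1-(T-t)/\varepsilon)^+e$, and let $u_\varepsilon$ be the solution with data $(u_0,k+h_\varepsilon)$. By (2), $u_\varepsilon(T)\to u(T)$. Hence
$$\liminf_{\varepsilon\to0}m(u_\varepsilon(T),h_\varepsilon(T))\ge m(u(T),-Ve)=(a^2+\theta^2|\delta|^2)^{1/2}+V .$$
We conclude by letting $\theta\to1$ and using (8). ∎

**Remark.** The factor $\frac12$ in (13) is already attained in dimension one. Take $T=1$, $\varphi(x)=|x|$, $u_0=\xi=0$ and $f(t)=2(1-t)$. Then $u(t)=t-t^2$ and $q(t)=2t-t^2$.

When (7) fails, the smoothing effect can fail even for a linear equation.

**Theorem 3.** *For each $T>0$ there is a nonnegative l.s.c. quadratic form $\varphi$ on $\ell^2$ with the following property. If $\rho\ge0$ is integrable and does not satisfy* (7)*, there is an $f$ with $|f|=\rho$ such that the solution with data $(0,f)$ has $u(T)\notin D(A)$.*

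**Proof of Theorem 3.** For $j\ge0$ let $l_j=2^{-j-1}T$ and $I_j=[T-2l_j,T-l_j)$, and let $\rho_j$ be the mean of $\rho$ on $I_j$. Take $\varphi(x)=\sum x_j^2/(2l_j)$, and $f=\rho e_j$ on $I_j$, where $(e_j)$ is the canonical basis. Then
$$\frac{u_j(T)}{l_j}=\frac1{l_j}\int_{I_j}e^{-(T-t)/l_j}\rho(t)\,dt\ge e^{-2}\rho_j.\tag{17}$$
So it suffices to show that $\sum\rho_j^2=\infty$.

Let $w$ be admissible and put $w_j=w(T-l_j)$. We have $w\le w_j$ on $I_j$ and $w\ge w_j$ on $I_{j+1}$. Since $\int_{I_{j+1}}2(T-t)dt=\frac34l_j^2$, it follows that $\sum w_j^2l_j^2\le\frac43$. Hence
$$\int_0^Tw\rho\,dt\le\sum w_jl_j\rho_j\le\Big(\frac43\sum\rho_j^2\Big)^{1/2}.$$
By Lemma 1 the supremum of the left-hand side is infinite. ∎

**Comments.** Exact worst-case bounds over all convex functions are known for several optimization algorithms; see Taylor–Hendrickx–Glineur [13]. Gu–Yang [8] treat the subgradient norm for the proximal point algorithm without forcing.

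**Problem.** Theorems 1–3 settle what can be deduced from a majorant of $|f-h|$. They do not take cancellation into account. Can one describe the individual functions $f$ for which $u(T)\in D(A)$ for every $\varphi$?

## IV. The smoothing effect at all times.

Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing. The *square-Dini condition* is
$$\int_0^1\frac{\omega(r)^2}r\,dr<\infty.\tag{18}$$
It holds if, near $0$, $\omega(r)=r^\alpha$ with $\alpha>0$, or $\omega(r)=|\log r|^{-\alpha}$ with $\alpha>\frac12$. Under (18), the function
$$\sigma(t)=\omega(t)+\Big(\frac12\int_0^t\frac{\omega(r)^2}r\,dr\Big)^{1/2}$$
tends to $0$ with $t$. We say that $k$ *has modulus* $\omega$ if $|k(t)-k(s)|\le\omega(|t-s|)$ for all $s,t$.

**Theorem 4.** *Let $f=h+k$ on $[0,T]$, where $h$ is right continuous and of bounded variation, and $k$ has a modulus $\omega$ satisfying* (18)*. For every $u_0\in\overline{D(\varphi)}$, the solution of* (1) *has the following properties.*

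(i) *$u(t)\in D(A)$ for all $t\in(0,T]$, and $tu'\in L^\infty(0,T;H)$.*

(ii) *For all $t\in(0,T)$ the right derivative exists and $\dfrac{d^+u}{dt}(t)=(f(t)-Au(t))^0$.*

(iii) *The function $d^+u/dt$ is right continuous on $(0,T)$. Outside a countable set it is continuous and $u$ is differentiable.*

(iv) *For all $t\in(0,T)$ and $v\in D(A)$,*
$$\Big|\frac{d^+u}{dt}(t)\Big|\le m(v,f(0))+\frac{|u_0-v|}t+\operatorname{Var}(h;[0,t])+\sigma(t).$$

*In particular $u$ is Lipschitz continuous on $[0,T]$ if $u_0\in D(A)$.*

**Proof of Theorem 4.** Put $\mu(t)=m(u(t),f(t))$ and let $0\le s<t\le T$. We apply Theorem 1 on $[s,t]$, with $h(\cdot)+k(t)$ in place of $h$ and with $\rho(r)=\omega(t-r)$. By (9),
$$\mu(t)\le m(v,f(s))+\frac{|u(s)-v|}{t-s}+\operatorname{Var}(h;[s,t])+\sigma(t-s).\tag{19}$$
Taking $s=0$, we see that $u(t)\in D(A)$ for $t>0$ and that $t\mu(t)$ is bounded. Taking $s>0$ and $v=u(s)$, we get
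$$\mu(t)\le\mu(s)+\operatorname{Var}(h;[s,t])+\sigma(t-s).\tag{20}$$

Let $\pi(t)=(f(t)-Au(t))^0$, so that $|\pi|=\mu$. For a.e. $t$ we have $u'(t)\in f(t)-Au(t)$, and by (3) every element $z$ of this set satisfies $(z,u'(t))=|u'(t)|^2$. Hence $u'=\pi$ a.e.

Suppose that $t_n\to s>0$, $f(t_n)\to f(s)$ and $\limsup\mu(t_n)\le\mu(s)$. Every weak limit point of $\pi(t_n)$ lies in $f(s)-Au(s)$ and has norm at most $\mu(s)$, so it equals $\pi(s)$. The bound on the norms then shows that $\pi(t_n)\to\pi(s)$ strongly.

By (20) and the right continuity of $h$, this applies whenever $t_n\downarrow s$. So $\pi$ is right continuous. Since $u(t)-u(s)=\int_s^t\pi$, we obtain (ii). Together with (19), this gives (i) and (iv).

Finally let $\tilde\mu(t)=\mu(t)-\operatorname{Var}(h;[0,t])$. By (20), $\tilde\mu(t)\le\tilde\mu(s)+\sigma(\tau-s)$ for $0<s<t<\tau$. Hence $\limsup_{t\uparrow\tau}\tilde\mu(t)\le\liminf_{s\uparrow\tau}\tilde\mu(s)$. Thus $\mu$ is right continuous and has left limits, so it has at most countably many discontinuities. The same is true of $f$. At a point where both are continuous, the preceding argument shows that $\pi$ is continuous, and so $u$ is differentiable there. ∎

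We show next that the hypotheses on $k$ and on $h$ are both sharp. For $q\ge1$ put
$$\operatorname{Var}_q(f)=\sup\Big(\sum|f(t_{i+1})-f(t_i)|^q\Big)^{1/q},$$
where the supremum is over all partitions of $[0,T]$.

**Theorem 5.** *Let $H=\ell^2$. In each of the following cases there exist a convex l.s.c. function $\varphi\ge\varphi(0)=0$ and a continuous $f$ with the stated property, such that the solution with data $(0,f)$ has $u(T)\notin D(A)$ and is not Lipschitz continuous near $T$.*

(i) *$f$ has modulus $\omega$, where $\omega$ is any given continuous, nondecreasing, subadditive function with $\omega(0)=0$ which does not satisfy* (18)*.*

(ii) *$\operatorname{Var}_q(f)<\infty$ for every $q>1$.*

Case (ii) rests on a finite-dimensional construction. The forcing term jumps in the direction of the velocity, and $\varphi$ then turns the velocity into a new direction with almost no loss of speed. We recover $\varphi$ from its subgradients as in Rockafellar [10].

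**Lemma 3.** *For every $n\ge1$ there exist a convex function $\varphi_n\ge\varphi_n(0)=0$ on $\mathbb R^{n+1}$ and a continuous $f_n$ such that $f_n(0)=0$, $\operatorname{Var}_q(f_n)\le n^{1/q}$ for $1\le q\le2$, and the solution with data $(0,f_n)$ satisfies $m(u(T),0)\ge n/3$.*

**Proof of Lemma 3.** Choose an integer $L\ge2$ and a number $\kappa$ such that, with $\alpha=\pi/(2L)$,
$$0<\kappa<\cos\alpha,\qquad\kappa^{Ln}\ge\tfrac12 .$$
This is possible because $(\cos\alpha)^{Ln}\to1$ as $L\to\infty$. Let $R_0=0$ and $R_i=\kappa^L(R_{i-1}+1)$. Then $R_n=\sum_{i=1}^n\kappa^{Li}\ge n/2$.

For $1\le i\le n$ and $0\le l\le L$ put
$$b_i=-(e_1+\dots+e_i),\qquad v_{i,l}=(R_{i-1}+1)\kappa^l(\cos l\alpha\;e_i+\sin l\alpha\;e_{i+1}),\qquad g_{i,l}=v_{i,l}+b_i .$$
Note that $g_{1,0}=0$, and that $g_{i+1,0}=g_{i,L}$ for $i<n$. Number the pairs $(i,l)$ with $l\ge1$ lexicographically by $j=1,\dots,J$. Write $v_j,g_j$ accordingly, and put $g_0=0$. Then $|g_J|\ge R_n\ge n/2$.

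If $j$ corresponds to $(i,l)$, then
$$(g_{j-1}-g_j,v_j)=|v_{i,l-1}|\,|v_{i,l}|\,(\cos\alpha-\kappa)>0.\tag{21}$$
We also have
$$(g_r-g_j,v_r)\ge0\qquad(1\le r\le j\le J).\tag{22}$$
To see this, let $r$ and $j$ correspond to $(i,l)$ and $(i',l')$. If $i'=i$, then $g_r-g_j=v_r-v_j$ and $|v_j|\le|v_r|$, which gives (22). If $i'>i$, the vector $g_j-b_i$ has $i$-th coordinate $0$ and $(i+1)$-th coordinate at most $R_i$. Hence $(g_j-b_i,v_r)\le R_i|v_r|\le|v_r|^2$, which is again (22).

Take $\tau_j$ proportional to $\varepsilon^j$, with $\sum_{j=1}^J\tau_j=T$. By (21), for $\varepsilon$ small enough,
$$\sum_{r=j+1}^{j'}\tau_r(g_j-g_r,v_r)>0\qquad(0\le j<j'\le J).\tag{23}$$
For $0\le j\le J$ define
$$x_j=-\sum_{r=1}^j\tau_rv_r,\qquad c_j=-\sum_{r=1}^j\tau_r(g_r,v_r),\qquad\Lambda_j(x)=c_j+(g_j,x-x_j),$$
and let $\varphi_n=\max_j\Lambda_j$.

For $j'>j$, the difference $c_{j'}-\Lambda_j(x_{j'})$ is the positive sum (23). For $j'<j$ it equals $\sum_{r=j'+1}^j\tau_r(g_r-g_j,v_r)$, which is nonnegative by (22) and vanishes for $j'=j-1$. Therefore:

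- $\varphi_n\ge\Lambda_0=0=\varphi_n(0)$;
- $\varphi_n=\Lambda_j$ at $x_{j-1}$ and at $x_j$, hence on the segment $[x_{j-1},x_j]$;
- $\partial\varphi_n(x_J)=\{g_J\}$.

Consider the polygonal path which runs through $[x_{j-1},x_j]$ in time $\tau_j$, for $j=1,\dots,J$. It is the solution with data $(0,\bar f)$, where $\bar f=g_j-v_j$ on the $j$-th time interval. Thus $\bar f$ takes successively the values $b_1,\dots,b_n$, and at time $T$ we have $m(x_J,0)\ge n/2$.

It remains to make the forcing term continuous. Let $\gamma:[0,n]\to\mathbb R^{n+1}$ be the piecewise affine path with $\gamma(0)=0$ and $\gamma(i)=b_i$. The coordinates of $\gamma(s)-\gamma(s')$ have absolute values at most $1$, and these absolute values sum to $|s-s'|$. So $|\gamma(s)-\gamma(s')|^q\le|s-s'|$ for $1\le q\le2$. It follows that $\operatorname{Var}_q(\gamma\circ\zeta)\le n^{1/q}$ for every continuous nondecreasing $\zeta:[0,T]\to[0,n]$ with $\zeta(0)=0$. Such functions $\gamma\circ\zeta$ approximate $\bar f$ in $L^1$. By (2) and the lower semicontinuity of $m$, one of them can serve as $f_n$. ∎

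**Proof of Theorem 5.** It suffices to obtain $u(T)\notin D(A)$. Indeed, if $u$ were Lipschitz near $T$, then $m(u(t),0)$ would be essentially bounded there, and $m(u(T),0)$ would be finite.

(i) We use the function $\varphi$ and the notation from the proof of Theorem 3. Let $Z$ consist of $T$ and the endpoints of the intervals $I_j$. Put $\rho(t)=\frac12\omega(\operatorname{dist}(t,Z))$, and let $f=\rho e_j$ on $I_j$ and $f(T)=0$.

If $s$ and $t$ lie in the same $I_j$, subadditivity gives $|f(t)-f(s)|\le\frac12\omega(|t-s|)$. Otherwise a point of $Z$ lies between them, so $|f(s)|$ and $|f(t)|$ are both at most $\frac12\omega(|t-s|)$. Thus $f$ has modulus $\omega$. Moreover $\rho_j\ge\frac14\omega(l_j/4)$, so $\sum\rho_j^2=\infty$. We conclude by (17).

(ii) Identify $H$ with the Hilbert sum of the spaces $\mathbb R^{n+1}$ for $n=2,4,8,\dots$, and put
$$\varphi(x)=\sum_nn^{-2}\varphi_n(nx_n),\qquad f=(f_n/n)_n .$$
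For $1<q\le2$ we have $\sum_n\operatorname{Var}_q(f_n/n)\le\sum_nn^{1/q-1}<\infty$. Hence $f$ is continuous and $\operatorname{Var}_q(f)<\infty$ for all $q>1$.

If $y\in\partial\varphi(x)$, then $ny_n\in\partial\varphi_n(nx_n)$ for each $n$. So the $n$-th component of $u$ is $1/n$ times the solution of Lemma 3. An element $y$ of $Au(T)$ would therefore satisfy $|y_n|\ge\frac13$ for every $n$, which is impossible. ∎

**Behavior as $t\to+\infty$.** The next result extends the first assertion of [4, Theorem 24], which is the case $k=0$, $h'\in L^1(0,\infty;H)$.

**Corollary 6.** *Let $f=h+k$ on $[0,\infty)$. Assume that $h$ is right continuous, has finite total variation, and tends to $f_\infty\in R(A)$. Assume that $k$ has a modulus satisfying* (18) *and that $|k(t)|=o((\log t)^{-1/2})$. Then every solution satisfies $\frac{d^+u}{dt}(t)\to0$ as $t\to+\infty$.*

**Proof of Corollary 6.** Choose $v$ with $f_\infty\in Av$, and fix $s,\delta>0$. For large $t$ we apply Theorem 1 on $[s,t]$, with $h+k(t)1_{[t-\delta,t]}$ in place of $h$. By (9),
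$$\Big|\frac{d^+u}{dt}(t)\Big|\le2\operatorname{Var}(h;[s,\infty))+|k(t)|+\frac{|u(s)-v|}{t-s}+\Big(\frac12\int_s^{t-\delta}\frac{|k(r)|^2}{t-r}dr\Big)^{1/2}+\sigma(\delta).$$
The integral is at most
$$\frac2t\int_0^{t/2}|k|^2dr+\log\Big(\frac t{2\delta}\Big)\sup_{r\ge t/2}|k(r)|^2,$$
which tends to $0$. Let $t\to\infty$, and then $s\to\infty$ and $\delta\to0$. ∎

## V. Applications to parabolic problems with moving sources.

Let $\Omega$ be a bounded domain with smooth boundary $\Gamma$.

**Example 1.** Let $\beta$ be a maximal monotone graph in $\mathbb R\times\mathbb R$.

**Corollary 7.** *Let $u_0\in L^2(\Omega)$, and let $f$ satisfy the hypotheses of Theorem 4 with $H=L^2(\Omega)$. The solution of*
$$u_t-\Delta u=f\ \text{ in }\Omega\times(0,T),\qquad-\frac{\partial u}{\partial n}\in\beta(u)\ \text{ on }\Gamma\times(0,T),\qquad u(0)=u_0$$
*belongs to $H^2(\Omega)$ and satisfies the boundary condition at every $t\in(0,T]$. Moreover $t\|u(t)\|_{H^2}$ is bounded.*

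**Proof of Corollary 7.** By [4, Theorem 12], the operator $-\Delta$ on $\{u\in H^2(\Omega);\ -\partial u/\partial n\in\beta(u)\text{ a.e. on }\Gamma\}$ is a subdifferential in $L^2(\Omega)$. Its domain is dense, and $\|u\|_{H^2}\le c_1\|u-\Delta u\|_{L^2}+c_2$ on this domain. Apply Theorem 4 and (19). ∎

For instance, $f(t)$ may be the characteristic function of a ball of fixed radius whose center follows a Hölder continuous path.

**Example 2.** Let $\beta:\mathbb R\to\mathbb R$ be continuous, nondecreasing and onto. This covers the porous medium equation and the two-phase Stefan problem.

**Corollary 8.** *Let $u_0\in H^{-1}(\Omega)$, and let $f$ satisfy the hypotheses of Theorem 4 with $H=H^{-1}(\Omega)$. The solution of*
$$u_t-\Delta\beta(u)=f\ \text{ in }\Omega\times(0,T),\qquad\beta(u)=0\ \text{ on }\Gamma\times(0,T),\qquad u(0)=u_0$$
*satisfies $u(t)\in L^1(\Omega)$ and $\beta(u(t))\in H_0^1(\Omega)$ for every $t\in(0,T]$. Moreover $t\|\beta(u(t))\|_{H^1_0}$ is bounded.*

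**Proof of Corollary 8.** By [4, Theorem 17], the operator $u\mapsto-\Delta\beta(u)$ on $\{u\in L^1\cap H^{-1};\ \beta(u)\in H^1_0\}$ is a subdifferential in $H^{-1}(\Omega)$. Its domain is dense (see the proof of [4, Corollary 31]). Apply Theorem 4 and (19). ∎

**Comments.** Corollaries 29 and 31 of [4] give these conclusions for absolutely continuous $f$. That hypothesis excludes a moving point source, however smooth its motion. Indeed, let $\Omega=(0,1)$ and $f(t)=\delta_{\gamma(t)}$, with $\gamma:[0,T]\to(0,1)$ continuous. Since
$$\|\delta_a-\delta_b\|_{H^{-1}}^2=|a-b|\,(1-|a-b|),$$
the function $f$ has infinite variation unless $\gamma$ is constant. Corollary 8 applies as soon as $\gamma$ has a nondecreasing modulus $\omega_\gamma$ with $\int_0^1\omega_\gamma(r)\,dr/r<\infty$.
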